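# Sharp convergence rates of the Heavy-Ball method for tame convex functions with Łojasiewicz property

Claude

*Autonomous unpublished manuscript*

**Abstract** Aujol, Dossal and Rondepierre proved that the Heavy Ball system reaches the decay exponent $(2-\sqrt2)\sqrt\mu$ on differentiable convex functions with quadratic growth of constant $\mu$ and a unique minimizer. We determine the exact worst-case exponent, for every friction parameter, when the function is semi-algebraic or, more generally, definable in an o-minimal structure. Its best value is $\sqrt{2\mu}$, and neither differentiability nor uniqueness of the minimizer is needed. The proof rests on an anisotropic Euler inequality which holds for every definable convex function. Without definability, we show that the earlier exponent can still be strictly increased in every finite dimension. Finally, for definable composite problems, we prove that the inertial Forward-Backward scheme converges at the rate $(1+\sqrt{\mu/L})^{-2k}$, without any non-degeneracy assumption.

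**Key-words** Heavy Ball method, Łojasiewicz property, rate of convergence, Lyapunov function, o-minimal structures, John ellipsoid.

## 1 Introduction

We are interested in the problem
$$\min_{x\in\mathbb R^n}F(x),$$
where the convex function $F$ attains its minimum $F^*$ on a set $X^*$, and $F-F^*$ grows at least like $\frac\mu2d(\cdot,X^*)^2$ near this set. For convex functions, such growth is equivalent to the Łojasiewicz property with exponent $\frac12$ [7]. The model case is the LASSO function
$$F(x)=\tfrac12\|Ax-y\|^2+\gamma\|x\|_1,\qquad\gamma>0, \tag{1}$$
which is not differentiable and may have many minimizers.

Polyak's Heavy Ball system [18] with friction $\alpha>0$ reads
$$0\in\ddot x(t)+\alpha\dot x(t)+\partial F(x(t)). \tag{2}$$
For differentiable $F$ with a unique minimizer, Aujol, Dossal and Rondepierre [3, Theorem 1] showed that $F(x(t))-F^*=\mathcal O(e^{-\delta_{\alpha,\mu}t})$, where $\delta_{\alpha,\mu}$ is the only solution in $(0,\frac{2\alpha}3)$ of
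$$\delta^3-3\alpha\delta^2+(3\mu+2\alpha^2)\delta-2\mu\alpha=0. \tag{3}$$
The largest value of $\delta_{\alpha,\mu}$ is $(2-\sqrt2)\sqrt\mu\approx0.586\sqrt\mu$. Better exponents are known for quasi-strongly convex functions [2] and for $C^2$ functions [11, 14], but these classes do not cover (1) in general.

Most objective functions used in practice have another property: they are *tame*, that is, definable in an o-minimal structure. We show that this property, which requires no smoothness, is enough to recover the rate of strongly convex functions. Our contributions are the following.

1. For definable convex functions with quadratic growth, we find the exact worst-case exponent of (2) for every $\alpha$ (Theorem 1 and Proposition 2). It always exceeds $\delta_{\alpha,\mu}$, and its best value is $\sqrt{2\mu}\approx1.414\sqrt\mu$. We also find the exact exponent for each degree of Hölder regularity at the minimizers.
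2. For all convex functions on $\mathbb R^n$ with quadratic growth, definable or not, the exponent exceeds $\delta_{\alpha,\mu}$ by a positive amount depending only on $n$, $\alpha$ and $\mu$ (Theorem 2).
3. For definable composite functions, an inertial Forward-Backward scheme contracts the error asymptotically by a factor $1-2\sqrt\kappa+\mathcal O(\kappa)$ per iteration, where $\kappa=\mu/L$ (Theorem 3). The corresponding constant in [3, Theorems 7 and 9] is $2-\sqrt2$ instead of $2$.

None of these results assumes differentiability of $F$ or uniqueness of the minimizer. Like [3, Theorem 1], they are asymptotic: the constants in the $\mathcal O$ depend on the function and on the trajectory. We do not give explicit constants as in [3, Corollary 1].

Section 2 introduces the geometric assumptions and the Euler inequality. Sections 3 and 4 discuss earlier work and state the results in continuous and discrete time. The proofs are in Section 5.

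## 2 Preliminaries: local geometry of tame convex functions

We write $\mathbb B$ for the closed Euclidean unit ball and $\partial F$ for the convex subdifferential. Matrices carry the operator norm. The set $X^*$ is always assumed non-empty.

**Definition 1** (Growth condition $\mathcal G^2_\mu$ [3]). A proper lower semicontinuous convex function $F$ satisfies $\mathcal G^2_\mu$, with $\mu>0$, if there is $\varepsilon>0$ such that
$$d(x,X^*)\le\varepsilon\ \Longrightarrow\ F(x)-F^*\ge\tfrac\mu2d(x,X^*)^2 .$$

**Definition 2** (Upper bound $\mathcal U^p$). Let $p\in[1,2]$. The function $F$ satisfies $\mathcal U^p$ if, for each $x^*\in X^*$, we have $F(x)-F^*=\mathcal O(\|x-x^*\|^p)$ as $x\to x^*$.

Every convex function $F:\mathbb R^n\to\mathbb R$ is locally Lipschitz, so $\mathcal U^1$ is no restriction. For $p>1$, the condition $\mathcal U^p$ holds when $\nabla F$ is locally $(p-1)$-Hölder.

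A function is called *definable* if its graph belongs to an o-minimal structure on the real field, fixed once and for all [10]. Semi-algebraic functions are definable in every such structure, and there is one which also contains $\exp$ and $\log$. Examples include least squares and logistic losses penalized by the $\ell^1$ norm, a group norm, the total variation or the nuclear norm.

Sets described by first-order formulas from definable sets are definable. Hence so are derivatives and proximal maps of definable functions. We use two further standard facts [10, Section 4].

- **(T1)** A definable function $(0,1]\to\mathbb R$ is $C^1$ and monotone on some interval $(0,\varepsilon)$. In particular it has a limit in $[-\infty,+\infty]$ at $0$.
- **(T2)** If $\mathcal S\subset(0,1]\times\mathbb R^N$ is definable and has a non-empty fiber over every $\tau\in(0,1]$, then $\mathcal S$ contains the graph of a definable map $(0,1]\to\mathbb R^N$.

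Suppose that $x^*=0$ and $F^*=0$. The analysis in [3] uses the convexity inequality $\langle\nabla F(x),x\rangle\ge F(x)$, whereas a quadratic form satisfies Euler's identity $\langle\nabla F(x),x\rangle=2F(x)$. Definability does not improve the first inequality. For instance
$$F(u,v)=\max(u^2,|v|)$$
has quadratic growth, and $\langle\nabla F(x),x\rangle=F(x)$ on the open set $\{|v|>u^2\}$. So it is not quasi-strongly convex on any neighborhood of $0$. However, it satisfies $\langle\nabla F(x),Zx\rangle=2F(x)$ with $Z=\operatorname{diag}(1,2)$, wherever it is differentiable. Our main tool says that a similar correction always exists at small scales.

**Proposition 1** (Anisotropic Euler inequality). *Let $F:\mathbb R^n\to\mathbb R$ be a definable convex function satisfying $\mathcal U^p$, with $F(0)=F^*=0$. Set*
$$S_\tau=\{x:\ F(x)+\|x\|^2\le\tau^2\}.$$
*There is a symmetric matrix $Z$, with eigenvalues in $[1,\frac2p]$, having the following property. For every $\varepsilon>0$ and every sufficiently small $\tau>0$, there is an affine map $V_\tau(x)=Z_\tau x+b_\tau$ with $\|Z_\tau-Z\|\le\varepsilon$ such that, for all $x\in S_\tau$ and $g\in\partial F(x)$,*
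$$\|Zx-x\|\le\varepsilon\tau,\qquad\|V_\tau(x)-x\|\le\varepsilon\tau,\qquad\langle g,V_\tau(x)\rangle\ge2F(x)-\varepsilon\tau^2. \tag{4}$$

The proof, given in Section 5.1, normalizes the sets $S_\tau$ by their John ellipsoids. This device is borrowed from the regularity theory of the Monge–Ampère equation [8].

## 3 The Heavy Ball dynamical system

In this section $F:\mathbb R^n\to\mathbb R$ is convex. A *solution* of (2) is a $C^1$ map $x:[0,+\infty)\to\mathbb R^n$, with locally Lipschitz derivative, which satisfies (2) almost everywhere. Solutions exist for all initial data [3, Corollary 3], and our results apply to each of them. For differentiable $F$ they are the classical solutions of the Heavy Ball ODE.

Table 1 lists the known exponents for $F(x(t))-F^*$.

| Assumptions on $F$ | Reference | Friction $\alpha$ | Exponent |
|---|---|---|---|
| $C^1$, $\mathcal G^2_\mu$, unique minimizer | [3] | $(2-\frac{\sqrt2}2)\sqrt\mu$ | $(2-\sqrt2)\sqrt\mu$ |
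| $C^1$, $\mathcal G^2_\mu$, $X^*$ polyhedral or with $C^2$ boundary | [4] | $(2-\frac{\sqrt2}2)\sqrt\mu$ | $(2-\sqrt2)\sqrt\mu$ |
| $C^1$, quasi-strongly convex, unique minimizer | [2] | $3\sqrt{\mu/2}$ | $\sqrt{2\mu}$ |
| $C^2$, Polyak–Łojasiewicz inequality | [11] | $2\sqrt\mu$ | $2\sqrt\mu-\varepsilon$ |
| $\mathcal G^2_\mu$, definable | Theorem 1 | $3\sqrt{\mu/2}$ | $\sqrt{2\mu}-\varepsilon$ |
| $\mathcal G^2_\mu$ | Theorem 2 | $(2-\frac{\sqrt2}2)\sqrt\mu$ | $>(2-\sqrt2)\sqrt\mu$ |

*Table 1: Exponents for the Heavy Ball system. Here $\varepsilon>0$ is arbitrary.*

The fourth line, due to Feng and Yuan, does not require convexity. It extends results of Polyak [18] for strongly convex $C^2$ functions and of Kassing and Weissmann [14] for $C^4$ functions. These works linearize the system at the limit point, which is not possible in our setting.

### 3.1 The tame case

For $p\in[1,2]$ define
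$$\Delta_p(\alpha,\mu)=\min\left\{\frac{2p\,\alpha}{p+2},\ \alpha-\sqrt{\max(\alpha^2-4\mu,0)}\right\}. \tag{5}$$

**Theorem 1.** *Let $F:\mathbb R^n\to\mathbb R$ be a definable convex function satisfying $\mathcal G^2_\mu$, and let $\alpha>0$. Every solution of (2) converges to some $x^*\in X^*$, and for every $\delta<\Delta_1(\alpha,\mu)$,*
$$F(x(t))-F^*+\|\dot x(t)\|^2+\|x(t)-x^*\|^2=\mathcal O(e^{-\delta t}). \tag{6}$$
*In particular, for $\alpha=3\sqrt{\mu/2}$, the estimate (6) holds for every $\delta<\sqrt{2\mu}$.*

*If $F$ also satisfies $\mathcal U^p$, then (6) holds for every $\delta<\Delta_p(\alpha,\mu)$. The largest value of $\Delta_p(\cdot,\mu)$ is $\sqrt{2p\mu}$, attained at $\alpha=(p+2)\sqrt{\mu/(2p)}$.*

**Remark 1.** The improvement over [3] is strict for every friction. With $\delta=\delta_{\alpha,\mu}$ and $\lambda=\alpha-\frac\delta2$, equation (3) reads
$$\delta\lambda(\alpha-\delta)=\mu(\lambda-\delta),\qquad\text{so that}\quad\delta\lambda<\mu. \tag{7}$$
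Hence $\frac\delta2(\alpha-\frac\delta2)<\mu$. Together with $\delta<\frac{2\alpha}3$, this gives $\delta_{\alpha,\mu}<\Delta_1(\alpha,\mu)$.

The function (1) is semi-algebraic and satisfies $\mathcal G^2_\mu$ for some $\mu>0$ [7, Lemma 10]. We obtain the following strengthening of [3, Corollary 4].

**Corollary 1.** *For the LASSO function (1), with arbitrary $A$ and $y$ and growth constant $\mu$, every solution of (2) with $\alpha=3\sqrt{\mu/2}$ satisfies (6) for every $\delta<\sqrt{2\mu}$.*

### 3.2 Optimality of the decays

The exponent in Theorem 1 cannot be increased, for any values of the parameters. The examples are of the type used in [2] and [3, Theorem 4].

**Proposition 2.** *Let $\alpha,\mu>0$ and $p\in[1,2]$. There are a definable convex function $F:\mathbb R\to\mathbb R$ satisfying $\mathcal G^2_\mu$ and $\mathcal U^p$, and a solution of (2), such that $e^{\delta t}(F(x(t))-F^*)$ is unbounded for every $\delta>\Delta_p(\alpha,\mu)$.*

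For irrational $p$, definability refers here to a structure containing $\exp$. For rational $p>1$ the examples are semi-algebraic and $C^1$, with a unique minimizer. Letting $p\downarrow1$ shows that $\Delta_1$ is optimal in that smaller class too.

Definability cannot be removed from the second part of Theorem 1. For $\alpha<3\sqrt{\mu/2}$, Pasechnyuk-Vilensky and Takáč [17, Theorem 3.1] construct $\mu$-strongly convex functions with Lipschitz gradient whose exponents come arbitrarily close to $\frac{2\alpha}3$.

### 3.3 The general convex case

Our second result adds no assumption to those of [3, Theorem 1], and removes two of them.

**Theorem 2.** *For all $\alpha,\mu>0$ there is a constant $M=M(\alpha,\mu)$ with the following property. If $F:\mathbb R^n\to\mathbb R$ is convex and satisfies $\mathcal G^2_\mu$, then every solution of (2) converges to some $x^*\in X^*$ and satisfies (6) with*
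$$\delta=\delta_{\alpha,\mu}+(2n)^{-Mn}.$$

Thus $\delta_{\alpha,\mu}$ is not the worst-case asymptotic exponent in any finite dimension. The gain is very small for large $n$, and we do not claim that its order is optimal.

The proof shows that a trajectory which almost saturates the Lyapunov inequality of [3] must visit more nearly pairwise obtuse directions than $\mathbb R^n$ can contain. A related obstruction, for a single spiral and strongly convex functions, appears in [17, Proposition 3.3].

## 4 Optimization scheme

Let now $F=f+h$, where $f$ is convex with $L$-Lipschitz gradient and $h:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is proper, convex and lower semicontinuous. Set $\kappa=\mu/L$. Given $x_{-1},x_0\in\mathbb R^n$ and $\beta\in[0,1)$, consider
$$y_k=x_k+\beta(x_k-x_{k-1}),\qquad x_{k+1}=\mathcal Ty_k:=\operatorname{prox}_{h/L}\Big(y_k-\frac1L\nabla f(y_k)\Big). \tag{8}$$
This discretization of (2) is the scheme V-FISTA [5], with a free inertial parameter. Table 2 compares asymptotic contraction factors of the form $1-c\sqrt\kappa+o(\sqrt\kappa)$.

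| Assumptions | Method | $c$ |
|---|---|---|
| $\mathcal G^2_\mu$ | restarted acceleration [16] | $1/e$ |
| $\mathcal G^2_\mu$ | scheme (8), [4] | $1/2$ |
| $\mathcal G^2_\mu$, unique minimizer | Heavy Ball scheme of [3] | $2-\sqrt2$ |
| $f$ strongly convex | Prox-ITEM [20] (squared distance) | $2$ |
| $\mathcal G^2_\mu$, definable | scheme (8), Theorem 3 | $2$ |

*Table 2: Rates of inertial methods for composite problems.*

Larger local constants are available when $h=0$ and $f$ is $C^2$ or smoother [11, 14]. For composite functions, Liang, Fadili and Peyré [15] obtain sharp local rates by linearization, under partial smoothness and a non-degeneracy condition. See also Johnstone and Moulin [13] for $\ell^1$ penalties. In our setting the map $\mathcal T$ need not be differentiable at the limit point.

Let $\rho(\beta,\kappa)$ be the largest number among $\sqrt\beta$ and the real roots, if any, of
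$$\chi(r)=(r-1)(r-\beta)+\kappa r^2 .$$
Since $\chi>0$ on $[1,+\infty)$, we have $\rho(\beta,\kappa)<1$. Let $\rho_*\in(0,1)$ be the solution of $(1-\rho_*)^2=\kappa\rho_*$.

**Theorem 3.** *Assume that $f$ and $h$ are definable and that $F$ satisfies $\mathcal G^2_\mu$. The sequence (8) converges to some $x^*\in X^*$, and for every $\rho>\rho(\beta,\kappa)$,*
$$\|x_k-x^*\|=\mathcal O(\rho^k),\qquad F(x_k)-F^*=\mathcal O(\rho^{2k}).$$
*For $\beta=\rho_*^2$ we have $\rho(\beta,\kappa)=\rho_*$, and in particular*
$$F(x_k)-F^*=\mathcal O\big((1+\sqrt\kappa)^{-2k}\big).$$

**Remark 2.** For $f=0$ and $h(x)=\frac\mu2x^2$, the scheme (8) is a linear recurrence with characteristic polynomial $\chi$. If $\beta\le\rho_*^2$, then $\chi(\rho_*)\le0$, so $\rho(\beta,\kappa)\ge\rho_*$ is a root of $\chi$ and Theorem 3 is exact. If $\beta>\rho_*^2$, some root has modulus at least $\sqrt{\beta/(1+\kappa)}$. Since $\rho_*^2=1-2\sqrt\kappa+\mathcal O(\kappa)$, no choice of $\beta$ in (8) gives a constant $c>2$.

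## 5 Proofs

### 5.1 Proof of Proposition 1

Set $G=F+\|\cdot\|^2$, so that $S_\tau=\{G\le\tau^2\}$. By $\mathcal U^p$ there is $c>0$ such that
$$c\,\tau^{2/p}\,\mathbb B\subset S_\tau\subset\tau\mathbb B\qquad(0<\tau\le1). \tag{9}$$

**Step 1. The matrix $Z$.** By John's theorem [12], a convex body in $\mathbb R^n$ contains an ellipsoid whose dilate by the factor $n$ about its center contains the body. Hence there are an orthogonal matrix $O_\tau$, numbers $\sigma_i(\tau)>0$ and a point $q_\tau$ such that
$$q_\tau+\mathbb B\subset N_\tau\subset q_\tau+n\mathbb B,\qquad\text{where}\quad A_\tau=O_\tau\operatorname{diag}(\sigma_i(\tau)),\quad N_\tau=A_\tau^{-1}S_\tau. \tag{10}$$
These conditions are definable, so by (T2) we may choose $O_\tau$, $\sigma_i(\tau)$ and $q_\tau$ definable in $\tau$.

Since $0\in N_\tau$, we have $\|q_\tau\|\le n$ and $N_\tau\subset2n\mathbb B$. Comparing widths in (9) and (10) gives
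$$\frac cn\,\tau^{2/p}\le\sigma_i(\tau)\le\tau. \tag{11}$$
By (T1), the following limits exist as $\tau\to0$:
$$O_\tau\to O,\qquad q_\tau\to q,\qquad\frac{\tau\sigma_i'(\tau)}{\sigma_i(\tau)}\to m_i\in[-\infty,+\infty].$$
L'Hôpital's rule gives $\log\sigma_i(\tau)/\log\tau\to m_i$, so $m_i\in[1,\frac2p]$ by (11). We set
$$Z=O\operatorname{diag}(m_i)\,O^{\top}.$$

For fixed $s\in(0,1)$, integrating $\sigma_i'/\sigma_i$ over $[s\tau,\tau]$ shows that $\sigma_i(s\tau)/\sigma_i(\tau)\to s^{m_i}$. Therefore
$$A_{s\tau}A_\tau^{-1}=O_{s\tau}\operatorname{diag}\Big(\frac{\sigma_i(s\tau)}{\sigma_i(\tau)}\Big)O_\tau^\top\ \longrightarrow\ s^Z:=O\operatorname{diag}(s^{m_i})\,O^\top. \tag{12}$$

If $m_i>1$ then $\sigma_i(\tau)=o(\tau)$, so $(m_i-1)\sigma_i(\tau)=o(\tau)$ for every $i$. For $x=A_\tau y\in S_\tau$ we can write
$$Zx-x=\big(Z-O_\tau\operatorname{diag}(m_i)O_\tau^\top\big)x+O_\tau\operatorname{diag}\big((m_i-1)\sigma_i(\tau)\big)y .$$
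Since $\|x\|\le\tau$ and $\|y\|\le2n$, it follows that
$$\sup_{x\in S_\tau}\|Zx-x\|=o(\tau). \tag{13}$$

**Step 2. Comparison of two scales.** Let $G_\tau(y)=\tau^{-2}G(A_\tau y)$. These functions are convex and non-negative, and $N_\tau=\{G_\tau\le1\}$. By (T1), for every $y$ the limit $G_0(y)=\lim_{\tau\to0}G_\tau(y)$ exists in $[0,+\infty]$.

We claim that, for fixed $s,\theta\in(0,1)$ and all small $\tau$,
$$G_{s\tau}\big((1-\theta)y+\theta q\big)\le G_\tau(y)+2\theta\qquad\text{for all }y\in N_\tau. \tag{14}$$
Suppose that (14) fails for sequences $\tau_k\to0$ and $y_k\in N_{\tau_k}$. After extraction, $z_k=(1-\theta)y_k+\theta q$ converges to a point $z$.

By convexity and (10), $N_{\tau_k}$ contains the ball of radius $\theta$ centered at $(1-\theta)y_k+\theta q_{\tau_k}$. These centers tend to $z$, so $G_0\le1$ on the open ball of radius $\theta$ about $z$. On that ball, both $G_{\tau_k}$ and $G_{s\tau_k}$ converge pointwise to the finite function $G_0$.

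On an open convex set, pointwise convergence of convex functions to a finite limit is uniform on compact subsets [19, Theorem 10.8]. Hence $G_{s\tau_k}(z_k)-G_{\tau_k}(z_k)\to0$. Moreover $q\in N_{\tau_k}$ for large $k$, so convexity gives $G_{\tau_k}(z_k)\le G_{\tau_k}(y_k)+\theta$. This contradicts the choice of $y_k$ and proves (14).

**Step 3. The vector field.** Fix $\varepsilon>0$, and take $\theta=(1-s)^2$. As $s\to1$, the matrix $(I-(1-\theta)s^Z)/(1-s)$ tends to $Z$. Fix $s$ so close to $1$ that
$$\Big\|\frac{I-(1-\theta)s^Z}{1-s}-Z\Big\|<\varepsilon,\qquad(n+3)(1-s)\le\varepsilon .$$
Define
$$R_\tau(x)=A_{s\tau}\big((1-\theta)A_\tau^{-1}x+\theta q\big),\qquad V_\tau(x)=\frac{x-R_\tau(x)}{1-s}=Z_\tau x+b_\tau .$$
Let $\tau$ be small. By (12), $\|Z_\tau-Z\|\le\varepsilon$. By (11), $\|b_\tau\|=(1-s)\|A_{s\tau}q\|\le\varepsilon\tau$. With (13) we obtain, on $S_\tau$,
$$\|Zx-x\|\le\varepsilon\tau,\qquad\|V_\tau(x)-x\|\le3\varepsilon\tau .$$

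For $x\in S_\tau$, inequality (14) gives $G(R_\tau(x))\le s^2G(x)+2\theta\tau^2$. If $g\in\partial F(x)$, then $g+2x\in\partial G(x)$, so
$$\langle g+2x,V_\tau(x)\rangle\ge\frac{G(x)-G(R_\tau(x))}{1-s}\ge(1+s)G(x)-2(1-s)\tau^2\ge2G(x)-\varepsilon\tau^2 .$$
Consequently
$$\langle g,V_\tau(x)\rangle\ge2F(x)-2\langle x,V_\tau(x)-x\rangle-\varepsilon\tau^2\ge2F(x)-7\varepsilon\tau^2 .$$
Replacing $\varepsilon$ by $\varepsilon/7$ gives (4). $\square$

### 5.2 Growth with respect to the limit point

This subsection replaces the uniqueness assumption of [3]. It does not use definability.

Let $x$ be a solution of (2), assume that $F^*=0$, and put $g(t)=-\ddot x(t)-\alpha\dot x(t)\in\partial F(x(t))$. The function $F\circ x$ is locally Lipschitz. For almost every $t$, the function $r\mapsto F(x(r))-\langle g(t),x(r)\rangle$ is minimal at $r=t$, so $(F\circ x)'=\langle g,\dot x\rangle$ almost everywhere. The mechanical energy therefore satisfies
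$$E:=F(x)+\tfrac12\|\dot x\|^2,\qquad E'=-\alpha\|\dot x\|^2\ge-2\alpha E. \tag{15}$$

**Lemma 1.** *Let $F:\mathbb R^n\to\mathbb R$ be convex and satisfy $\mathcal G^2_\mu$. Then $E(t)\to0$ and $x(t)$ converges to some $x^*\in X^*$. For large $t$,*
$$\|x(t)-x^*\|^2\le CE(t), \tag{16}$$
*where $C$ depends only on $\alpha$ and $\mu$. Moreover, one of the following holds:*

*(i) $E(t)=\mathcal O(e^{-2\alpha t})$;*

*(ii) $E>0$, and $F(x(t))\ge\frac\mu2\|x(t)-x^*\|^2-o(E(t))$ as $t\to+\infty$.*

*Proof.* Convergence is classical [1], but we need the estimates behind it. For $z\in X^*$ set
$$W_z=F(x)+\tfrac12\|\dot x+\alpha(x-z)\|^2,\qquad\text{so that}\quad W_z'=-\alpha\langle g,x-z\rangle\le-\alpha F(x).$$
With (15), this shows that $E$ is integrable. As $E$ is non-increasing, $E\to0$. Since $W_z$ converges, $\|x(t)-z\|$ converges for every $z\in X^*$. Thus $x$ is bounded. Its cluster points are minimizers, so it converges to one of them, which we take to be $x^*=0$. In particular
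$$W_z(t)\ge\lim_{r\to\infty}W_z(r)=\tfrac{\alpha^2}2\|z\|^2. \tag{17}$$

Fix a large $t$ and let $z$ be the projection of $x(t)$ on $X^*$. The growth condition gives $\|x(t)-z\|^2\le\frac2\mu E(t)$, hence $W_z(t)\le CE(t)$. By (17), $\|z\|^2\le CE(t)$, and (16) follows.

We also have $\alpha\int_t^\infty F(x)\le W_z(t)$ and $\alpha\int_t^\infty\|\dot x\|^2=E(t)$. So $I(t)=\int_t^\infty E$ satisfies $I\le CE=-CI'$, and decays exponentially. Since $E(t+1)\le I(t)$, the function $\sqrt E$ is integrable.

By (15), $e^{2\alpha t}E(t)$ is non-decreasing. If it is bounded, (i) holds. Assume that it tends to $+\infty$, so that $E>0$. Fix any $z\in X^*$. Expanding (17) and using (16) gives, for large $t$,
$$\alpha\langle\dot x+\alpha x,z\rangle\le F(x)+\tfrac12\|\dot x+\alpha x\|^2\le CE .$$
We multiply by $e^{\alpha t}$ and integrate from a large time $t_1$. Since $e^{-\alpha(t-r)}\sqrt{E(r)}\le\sqrt{E(t)}$ for $r\le t$, we get
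$$\frac{\langle x(t),z\rangle}{\sqrt{E(t)}}\le\frac{e^{\alpha t_1}\langle x(t_1),z\rangle}{e^{\alpha t}\sqrt{E(t)}}+C\int_{t_1}^\infty\sqrt{E(r)}\,dr .$$
Letting $t\to\infty$ and then $t_1\to\infty$, we see that the upper limit of the left side is non-positive.

Let $K$ be the closed convex cone generated by $X^*$. Every cluster point $w$ of the bounded function $x/\sqrt E$ satisfies $\langle w,z\rangle\le0$ for all $z\in K$, hence $d(w,K)=\|w\|$. It follows that $\|x\|^2-d(x,K)^2=o(E)$. Since $X^*\subset K$, we have $F(x)\ge\frac\mu2d(x,K)^2$ for large $t$, which gives (ii). $\square$

**Lemma 2.** *Assume case (ii), with $x^*=0$. Let $b\ge0$ and $0\le\nu<\mu$. There is $C=C(\alpha,\mu,b,\nu)$ such that, for large $t$,*
$$C^{-1}E\le F(x)+\tfrac12\|\dot x+bx\|^2-\tfrac\nu2\|x\|^2\le CE .$$

*Proof.* The upper bound follows from (16). By (ii), the middle term is at least
$$\big(1-\tfrac\nu\mu\big)F(x)+\tfrac12\|\dot x+bx\|^2-o(E).$$
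By (ii) again,
$$E\le F(x)+\|\dot x+bx\|^2+b^2\|x\|^2\le\big(1+\tfrac{2b^2}\mu\big)F(x)+\|\dot x+bx\|^2+o(E).$$
These two estimates give the lower bound. $\square$

### 5.3 Proofs of Theorem 1 and Proposition 2

**Proof of Theorem 1.** Since $\mathcal U^1$ always holds, it is enough to treat a general $p$. We take $x^*=0$ and $F^*=0$. By (16) it suffices to bound $E$. As $\Delta_p\le\alpha$, we may assume case (ii) of Lemma 1.

Fix $a$ with $0<2a<\Delta_p(\alpha,\mu)$. By (5),
$$a\Big(1+\frac2p\Big)<\alpha,\qquad a(\alpha-a)<\mu. \tag{18}$$
Consider the energy
$$H=F(x)+\tfrac12\|\dot x+ax\|^2-\tfrac{a(\alpha-a)}2\|x\|^2=E+a\langle\dot x,x\rangle-\tfrac{a(\alpha-2a)}2\|x\|^2,$$
which belongs to the family used in [2, 3]. By Lemma 2, $H$ is comparable to $E$ for large times. Let $\varepsilon\in(0,1)$. Below, $C$ denotes constants independent of $\varepsilon$ and $t$.

**Step 1. Modification of the energy.** For large $t$, set $\tau^2=C_0E(t)$. By (16) and the monotonicity of $E$, the constant $C_0$ can be fixed so that $x(r)\in S_\tau$ and $\|\dot x(r)\|\le\tau$ for all $r\ge t$. Since $\tau\to0$ as $t\to\infty$, Proposition 1 applies for large $t$. On $[t,t+1]$, with $\tau$ kept fixed, define
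$$\widetilde H=E+a\langle\dot x,V_\tau(x)\rangle-\tfrac{a(\alpha-2a)}2\|x\|^2 .$$
By (4), $|\widetilde H-H|\le a\varepsilon\tau^2$.

**Step 2. Differential inequality.** Almost everywhere on $[t,t+1]$, Proposition 1 gives
$$\begin{aligned}\widetilde H'&=-\alpha\|\dot x\|^2+a\langle\dot x,Z_\tau\dot x\rangle-a\alpha\langle\dot x,V_\tau(x)\rangle-a\langle g,V_\tau(x)\rangle-a(\alpha-2a)\langle x,\dot x\rangle\\&\le-\alpha\|\dot x\|^2+a\langle\dot x,Z\dot x\rangle-2a(\alpha-a)\langle x,\dot x\rangle-2aF(x)+C\varepsilon\tau^2 .\end{aligned}$$
On the other hand,
$$2aH=2aF(x)+a\|\dot x\|^2+2a^2\langle x,\dot x\rangle-a^2(\alpha-2a)\|x\|^2 .$$
Adding these and setting $u=\dot x+ax$, we find
$$\widetilde H'+2a\widetilde H\le-(\alpha-2a)\|u\|^2+a\langle\dot x,(Z-I)\dot x\rangle+C\varepsilon\tau^2 .$$
The matrix $Z$ is symmetric and $\|(Z-I)x\|\le\varepsilon\tau$. Hence
$$\langle\dot x,(Z-I)\dot x\rangle\le\langle u,(Z-I)u\rangle+C\varepsilon\tau^2\le\Big(\frac2p-1\Big)\|u\|^2+C\varepsilon\tau^2 .$$
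By (18), we conclude that
$$\widetilde H'+2a\widetilde H\le-\Big(\alpha-a\Big(1+\frac2p\Big)\Big)\|u\|^2+C\varepsilon\tau^2\le C\varepsilon\tau^2 .$$

**Step 3. Conclusion.** We integrate over $[t,t+1]$, return to $H$, and use $\tau^2\le CH(t)$. For all large $t$ this gives
$$H(t+1)\le(e^{-2a}+C\varepsilon)H(t).$$
Since $\varepsilon$ is arbitrary, and $E$ is non-increasing and comparable to $H$, we get $\limsup_{t\to\infty}\frac1t\log E(t)\le-2a$. Letting $2a\uparrow\Delta_p$ proves (6).

Finally, both terms in (5) equal $\sqrt{2p\mu}$ at $\alpha=(p+2)\sqrt{\mu/(2p)}\ge2\sqrt\mu$. The first term increases with $\alpha$, and the second decreases for $\alpha\ge2\sqrt\mu$. So this value is the maximum. $\square$

**Proof of Proposition 2.** If the minimum in (5) is attained by the second term, take $F(x)=\frac\mu2x^2$ and $x(t)=\operatorname{Re}e^{\zeta t}$, where $\zeta$ is a root of $\zeta^2+\alpha\zeta+\mu$ with largest real part. Then $-2\operatorname{Re}\zeta=\Delta_p$, which proves the claim.

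Otherwise $p<2$ and $\Delta_p=\sigma:=\frac{2p\alpha}{p+2}$. Take $F(x)=|x|^p+\frac\mu2x^2$ and a solution with $E(0)>0$. By (15) and Lemma 1, $E>0$ and $E\to0$. Since $|x|\le E^{1/p}$, both $x^2$ and $x\dot x$ are $o(E)$, and $gx=pF(x)+o(E)$.

The function $W=E+\frac\sigma p\,x\dot x$ is thus equivalent to $E$. As $\alpha-\frac\sigma p=\frac\sigma2$,
$$W'=-\Big(\alpha-\frac\sigma p\Big)\dot x^2-\sigma F(x)+o(E)=-(\sigma+o(1))W .$$
Hence $\frac1t\log E(t)\to-\sigma$. Suppose that $F(x(t))=\mathcal O(e^{-\delta t})$ for some $\delta>\sigma$. Then $F(x)=o(E)$, so $E'=-2\alpha(E-F(x))=-(2\alpha+o(1))E$. This is impossible because $\sigma<2\alpha$. $\square$

### 5.4 Proof of Theorem 2

We take $x^*=0$ and $F^*=0$, and require $2^{-M}\le\alpha$. The claimed exponent is then below $2\alpha$, so we may assume case (ii) of Lemma 1. In this proof $\delta=\delta_{\alpha,\mu}$ and $\lambda=\alpha-\frac\delta2>\delta$. The letters $c$ and $C$ denote positive constants depending only on $\alpha$ and $\mu$.

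We use the energy of [3], together with two error terms:
$$\mathcal E=F(x)+\tfrac12\|\dot x+\lambda x\|^2-\tfrac{\lambda\delta}4\|x\|^2,\qquad D=\langle g,x\rangle-F(x)\ge0,\qquad Q=F(x)-\tfrac\mu2\|x\|^2 .$$
Differentiation gives $\mathcal E'=-\frac\delta2\|\dot x\|^2-\lambda\delta\langle x,\dot x\rangle-\lambda\langle g,x\rangle$. By (7), this is the identity
$$\mathcal E'+\delta\mathcal E=-\lambda D-(\lambda-\delta)Q. \tag{19}$$
By (7) and Lemma 2, $cE\le\mathcal E\le CE$ for large $t$. By Lemma 1, the negative part $Q^-$ of $Q$ is $o(\mathcal E)$.

Let $C_1=C_1(\alpha,\mu)$ be a large constant, and set
$$\ell=C_1\log(2n)\ge1,\qquad T=(8n+3)\ell,\qquad\eta=e^{-\delta(T+\ell)}\le\tfrac12 .$$
We claim that, for all large $t_1$,
$$\mathcal E(t_1+T)\le(1-\eta)e^{-\delta T}\mathcal E(t_1). \tag{20}$$
Iterating (20) gives $E(t)=\mathcal O(e^{-(\delta+\eta/T)t})$. Since $\eta/T\ge(2n)^{-Mn}$ for a suitable $M(\alpha,\mu)$, the theorem then follows from (16).

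**Step 1. Consequences of a failure of (20).** Let $t_1$ be so large that (16), the comparison of $\mathcal E$ with $E$, and the bound $(\lambda-\delta)Q^-\le\frac\eta{4T}\mathcal E$ all hold on $[t_1,+\infty)$. Suppose that (20) fails.

We shift time so that $t_1=0$. We also replace $x$ by $x/\tau$ and $F$ by $\tau^{-2}F(\tau\,\cdot)$, where $\tau^2=\mathcal E(0)$. This preserves (2) and the three bounds just listed.

The function $U=e^{\delta t}\mathcal E$ now satisfies $U(0)=1$, $U(T)>1-\eta$ and, by (19), $U'\le\frac\eta{4T}U$. Hence $\frac14\le U\le2$ on $[0,T]$, and
$$\int_0^Te^{\delta t}\big(\lambda D+(\lambda-\delta)|Q|\big)dt=1-U(T)+2(\lambda-\delta)\int_0^Te^{\delta t}Q^-dt\le2\eta .$$
On $[0,T]$ we therefore have
$$E\ge ce^{-\delta t},\qquad E+\|x\|^2\le Ce^{-\delta t},\qquad\int_0^Te^{\delta t}(D+|Q|)\,dt\le C\eta. \tag{21}$$
Put $X(t)=e^{\delta t/2}x(t)$.

**Step 2. $X$ is not small on any unit interval.** Let $[r,r+1]\subset[0,T]$, and let $m\le C$ be the maximum of $\|X\|$ on this interval. We have
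$$\frac d{dt}\Big(\langle x,\dot x\rangle+\frac\alpha2\|x\|^2\Big)=\|\dot x\|^2-\langle g,x\rangle=2E-3Q-\frac{3\mu}2\|x\|^2-D .$$
Integrating over $[r,r+1]$, multiplying by $e^{\delta r}$ and using (21) gives $c\le C(m+\eta)$. For large $C_1$ the number $\eta$ is small, uniformly in $n$. Hence $m\ge c_0$ for some $c_0=c_0(\alpha,\mu)>0$ which does not depend on $C_1$.

**Step 3. Distant values of $X$ form nearly obtuse angles.** Fix $t\le T$, and set $\varphi(r)=\langle x(r),x(t)\rangle$ for $0\le r\le t$. The subgradient inequality between $x(r)$ and $x(t)$ gives
$$\varphi''(r)+\alpha\varphi'(r)=-\langle g(r),x(t)\rangle\ge-F(x(t))-D(r).$$
Integrating over $[r,t]$ and using (21), we get
$$\varphi'(r)+\alpha\varphi(r)\le C(1+t-r)e^{-\delta t}+C\eta .$$
We multiply by $e^{\alpha r}$ and integrate from $0$. Since $\varphi(0)\le Ce^{-\delta t/2}$,
$$\varphi(r)\le Ce^{-\alpha r-\delta t/2}+C(1+t-r)e^{-\delta t}+C\eta .$$
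Consequently, if $r\ge\ell$ and $t-r\ge\ell$,
$$\langle X(r),X(t)\rangle\le C\Big(e^{-\lambda r}+(1+t-r)e^{-\delta(t-r)/2}+\eta e^{\delta T}\Big)\le Ce^{-\delta\ell/4}. \tag{22}$$

**Step 4. Counting directions.** Let $N=4n+1$. For $1\le j\le N$, Step 2 provides $r_j\in[2j\ell,2j\ell+1]\subset[0,T]$ with $\|X(r_j)\|\ge c_0$. These times are at least $\ell$ apart. Let $(\Gamma_{ij})$ be the Gram matrix of the unit vectors $X(r_j)/\|X(r_j)\|$. If $C_1$ is large enough, (22) gives $\Gamma_{ij}\le\frac1{2n}$ for $i\ne j$.

We conclude with the polynomial method for spherical codes [9]. The matrix $\Gamma$ is positive semidefinite, with trace $N$ and rank at most $n$. So $\sum_{i,j}\Gamma_{ij}\ge0$ and $\sum_{i,j}\Gamma_{ij}^2\ge N^2/n$. In the following sum, the off-diagonal terms are non-positive and the diagonal terms are at most $2$:
$$2N\ge\sum_{i,j}(\Gamma_{ij}+1)\Big(\Gamma_{ij}-\frac1{2n}\Big)\ge\frac{N^2}n-\frac{N^2}{2n}.$$
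Thus $N\le4n$, a contradiction. This proves (20). $\square$

### 5.5 Proof of Theorem 3

Dividing $f$ and $h$ by $L$, we assume $L=1$ and $\mu=\kappa$. We also take $F^*=0$. The basic inequality for the Forward-Backward map ([6, Lemma 2.3], or [3, Lemma 8]) is
$$F(\mathcal Ty)+\tfrac12\|\mathcal Ty-w\|^2\le F(w)+\tfrac12\|y-w\|^2\qquad(y,w\in\mathbb R^n). \tag{23}$$

**Step 1. Convergence.** Let $k\ge1$. Inequality (23) with $y=y_k$ and $w=x_k$ gives
$$F(x_{k+1})+\tfrac12\|x_{k+1}-x_k\|^2\le F(x_k)+\tfrac{\beta^2}2\|x_k-x_{k-1}\|^2,$$
so $x_k-x_{k-1}\to0$. For $z\in X^*$ set
$$W_k(z)=F(x_k)+\tfrac12\|x_k-\beta x_{k-1}-(1-\beta)z\|^2 .$$
The choice $w=\beta x_k+(1-\beta)z$ gives $W_{k+1}(z)\le W_k(z)-(1-\beta)F(x_k)$. Hence $F(x_k)\to0$, and $\|x_k-z\|$ converges for every $z\in X^*$. By lower semicontinuity all cluster points are minimizers. So $x_k$ converges to a minimizer, which we take to be $x^*=0$.

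The choice $w=0$ gives $F(x_k)\le\frac12\|y_{k-1}\|^2$, so it is enough to prove the bound on $\|x_k\|$. Expanding $W_k(z)\ge\lim_jW_j(z)=\frac12(1-\beta)^2\|z\|^2$, we also obtain
$$\langle x_k-\beta x_{k-1},z\rangle\le C\big(\|x_k\|^2+\|x_{k-1}\|^2+\|x_{k-2}\|^2\big)\qquad(z\in X^*). \tag{24}$$
As before, $K$ denotes the closed convex cone generated by $X^*$.

**Step 2. The limit problem.** Moving an affine function from $f$ to $h$ changes neither $F$ nor $\mathcal T$. We may thus assume that $f(0)=h(0)=0$, $\nabla f(0)=0$ and $0\in\partial h(0)$. Set
$$\Phi=\tfrac12\|\cdot\|^2-f,\qquad\Psi=\big(h+\tfrac12\|\cdot\|^2\big)^*,$$
where the star denotes the convex conjugate. Both functions are definable and convex, have $1$-Lipschitz gradients, and vanish at $0$ together with their gradients. Moreover $\mathcal T=\nabla\Psi\circ\nabla\Phi$, which is the usual difference-of-convex form of the Forward-Backward map.

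The maps $v\mapsto\tau^{-1}\nabla\Phi(\tau v)$ are $1$-Lipschitz and vanish at $0$. By (T1) they converge pointwise as $\tau\downarrow0$, hence locally uniformly. The same holds for $\Psi$. Therefore
$$\tau^{-2}\Phi(\tau\,\cdot)\to\phi,\qquad\tau^{-2}\Psi(\tau\,\cdot)\to\psi\qquad\text{in }C^1_{\rm loc}.$$
The limits are convex and positively homogeneous of degree $2$, with $1$-Lipschitz gradients. In particular $\phi\le\frac12\|\cdot\|^2$, and $\psi^*$ is $1$-strongly convex.

Let $u=\nabla\psi(v)$ and $z_\tau=\nabla\Psi(\tau v)$, so that $z_\tau/\tau\to u$. For small $\tau$, Fenchel's equality and $\mathcal G^2_\kappa$ give
$$\langle\tau v,z_\tau\rangle-\Psi(\tau v)-\Phi(z_\tau)=F(z_\tau)\ge\tfrac\kappa2d(z_\tau,K)^2 .$$
Dividing by $\tau^2$ and passing to the limit, we obtain
$$\psi^*(u)-\phi(u)\ge\tfrac\kappa2d(u,K)^2\qquad\text{for all }u\text{ in the range of }\nabla\psi. \tag{25}$$

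**Step 3. Rescaling a slow sequence.** Let $\rho(\beta,\kappa)<\rho<1$, and suppose that $\rho^{-k}\|x_k\|$ is unbounded. Choose indices $k_j\to\infty$ at which this quantity exceeds all its earlier values, and put $\tau_j=\|x_{k_j}\|\to0$. After a diagonal extraction, $x_{k_j+m}/\tau_j\to w_m$ for every integer $m\le0$. We have $\|w_0\|=1$, $\|w_m\|\le\rho^m$, and
$$w_{m+1}=\nabla\psi\big(\nabla\phi(w_m+\beta(w_m-w_{m-1}))\big)\qquad(m\le-1). \tag{26}$$

Dividing (24) by $\tau_j$ gives $\langle w_m,z\rangle\le\beta\langle w_{m-1},z\rangle$ for $z\in X^*$. Hence $\langle w_0,z\rangle\le(\beta/\rho)^i\|z\|$ for every $i\ge1$. Since $\beta<\rho$, we get $\langle w_0,z\rangle\le0$, and so
$$d(w_0,K)=1. \tag{27}$$

**Step 4. A Lyapunov sequence for the limit.** Choose $r$ with $\rho(\beta,\kappa)<r<\rho$, and set
$$b=\frac\beta{r^2}<1,\qquad c=\frac{(1-r)(r-\beta)}{r^2}>0 .$$
Then $\frac{1+\beta}r=1+b+c$ and $\kappa-c=\chi(r)/r^2>0$. The vectors $u_m=r^{-m}w_m$ tend to $0$ as $m\to-\infty$. By homogeneity, (26) becomes
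$$z_m=u_m+\frac b{1+c}(u_m-u_{m-1}),\qquad v_m=(1+c)\nabla\phi(z_m),\qquad u_{m+1}=\nabla\psi(v_m).$$
Since $v_m\in\partial\psi^*(u_{m+1})$, strong convexity gives
$$\psi^*(u_{m+1})-\psi^*(u_m)\le\langle v_m,u_{m+1}-u_m\rangle-\tfrac12\|u_{m+1}-u_m\|^2 .$$
The convexity of $\phi$ and the descent lemma, both applied at $z_m$, give
$$(1+c)\big(\phi(u_{m+1})-\phi(u_m)\big)\ge\langle v_m,u_{m+1}-u_m\rangle-\frac{b^2}{2(1+c)}\|u_m-u_{m-1}\|^2 .$$
Subtracting, we see that
$$J_m=\psi^*(u_m)-(1+c)\phi(u_m)+\tfrac12\|u_m-u_{m-1}\|^2$$
is non-increasing in $m$.

Since $\psi^*(u_m)=\langle v_{m-1},u_m\rangle-\psi(v_{m-1})$, we have $J_m\to0$ as $m\to-\infty$. Hence $J_0\le0$. But $u_0=w_0$, so (25) and (27) give
$$J_0\ge\frac\kappa2-c\,\phi(w_0)\ge\frac{\kappa-c}2>0 .$$
This contradiction proves that $\|x_k\|=\mathcal O(\rho^k)$.

Finally, for $\beta=\rho_*^2$ the roots of $\chi$ are $\rho_*$ and $\rho_*/(1+\kappa)$, so $\rho(\beta,\kappa)=\rho_*$. Moreover $\rho_*^{-1}-1=\sqrt{\kappa/\rho_*}>\sqrt\kappa$, so we may take $\rho=(1+\sqrt\kappa)^{-1}$. $\square$
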